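# How Many Private Aggregations Does Near-Optimal Data Center Dispatch Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A utility can coordinate flexible data centers while seeing only sums of their reports. Price-based methods need many such sums, and learning-based methods aim to replace them by one. This paper determines how many are necessary. We allow arbitrary local computation, arbitrary learned reports of polynomial length, and secure sums with Gaussian noise on the scale of a single site's report. For long horizons, reaching a dispatch within $\varepsilon$ of the optimum takes $\Omega(1/\varepsilon)$ rounds. A protocol that aggregates means and covariances matches this bound up to logarithmic factors. Both bounds also hold under fully interactive local differential privacy. The same construction shows that private federated minimization of Lipschitz convex losses takes $\Omega(\varepsilon^{-2/3})$ rounds. For the hinge loss, locally private learning from polynomially many users takes polynomially many rounds. To our knowledge, earlier lower bounds for unrestricted algorithms on this problem excluded only one round.

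## Nomenclature

| Symbol | Meaning |
|---|---|
| $n$, $T$, $N$ | Number of sites, number of periods, maximum menu size |
| $R$, $L$, $\rho$ | Number of rounds, report length, privacy budget |
| $k$, $B$, $D$, $m$ | Blocks, jobs per site and block, positions per job, hiding order |
| $v_j$, $\mathcal C$ | Secret of block $j$, code defining the menus |
| $P[f]$, $(x)_+$ | Expectation of $f$ under $P$, and $\max\{x,0\}$ |
| $c$, $C$ | Sufficiently small and sufficiently large absolute constants |

## I. Introduction

Data centers can move electricity demand between periods by queueing work, switching servers and adjusting cooling. A utility that wants to use this flexibility must make the individual schedules fit together. The feasible schedules of a site reveal its workload, so the utility should see only aggregates.

The usual solution is iterative. The utility announces prices, collects the total response and updates the prices. Differentially private versions are given in [2], [3], and secure aggregation [4] is used at every iteration in [5]. Liu *et al.* [1] propose to remove the iteration. Their sites predict schedules with federated models, and the utility dispatches after a single verified aggregation. On five data centers, they report a cost error below 0.1%.

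This raises a general question: can better local models or richer reports replace interaction? A site could send many candidate responses, high-order moments, or a learned encoding of its feasible set. Lower bounds for parallel optimization [6], [7] do not cover such reports, because they restrict the algorithm to a local oracle.

Smith, Thakurta and Upadhyay [8] raised the corresponding question for locally private convex optimization, and proved limits for oracle-based methods. Dagan and Feldman [9] removed the oracle restriction for one-round protocols, showing that these need exponentially many users even for linear models. Round separations are also known for masked parities [10] and pointer chasing [11]. Cheu and Ullman [12] prove lower bounds for one-round shuffle protocols. None of these results excludes, for example, a three-round private protocol for dispatch or for the hinge loss. Table I summarizes the comparison.

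**Table I. Lower bounds on interaction**

| Work | Task | Algorithms covered | Rounds needed |
|---|---|---|---|
| [6], [7] | Convex minimization | Local oracle only | Polynomial in $1/\varepsilon$ |
| [9] | Convex linear models | All locally private | At least two |
| [11] | Pointer chasing | Sequential, locally private | Grows with chain length |
| Theorem 1 | Dispatch | All Gaussian-sum or locally private | $\Omega(1/\varepsilon)$, nearly tight |
| Theorem 3(a) | Lipschitz convex losses | All Gaussian-sum or locally private | $\Omega(\varepsilon^{-2/3})$ |
| Theorem 3(b) | Hinge loss | All locally private | $\varepsilon^{-\Omega(1)}$ |

The contributions are as follows.

- We determine the round complexity of private dispatch up to logarithmic factors. The lower bound holds against unlimited computation and a known distribution of fleets.
- We prove a round-by-round comparison of noisy secure sums with low-order moments. It allows every site to take part in every round, with noise far below the sampling fluctuation of the fleet.
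- We derive polynomial round lower bounds for private federated training, including the hinge loss.

The proofs combine several earlier ideas. The chain of secrets follows Nemirovski [6] and pointer chasing [13]. Each link is hidden by a small-bias code [14] of large dual distance, as in statistical-query bounds for planted constraints [15]. Comparing Gaussian mixtures through Hermite expansions is standard in the nonadaptive setting [16]. The upper bound adapts the box-constrained Newton method of [17], [18].

Section II formulates the problem and states the dispatch bounds. Section III proves the lower bound. Section IV gives the matching protocol and the results on federated learning. Section V concludes.

## II. Formulations of Private Dispatch

### A. Centralized Optimization Formulation

Site $i$ has a private menu $\mathcal M_i$ of at most $N$ pairs $(x,\gamma)$. Here $x\in\mathbb R_+^T$ is an energy schedule with $\|x\|_1\le1$, and $\gamma\in[0,1]$ is its local cost. The menu represents all internal constraints of the site. Given a public contract $b\in\mathbb R_+^T$, the problem is

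$$
J^\star=\min_{(x_i,\gamma_i)\in\mathcal M_i}J,\qquad
J=\frac1n\sum_i\gamma_i+\sum_{t=1}^T\Big(\frac1n\sum_i x_{i,t}-b_t\Big)_+ . \tag{1}
$$

The second term is the energy drawn above the contract, per site. A dispatch is *$\varepsilon$-optimal* if $J\le J^\star+\varepsilon$.

### B. Protocols and Channels

A protocol has $R$ rounds. In each round, the sites simultaneously form reports from their menus, their identities, the earlier public transcript and random coins. At the end, each site chooses a schedule using the same information. The transcript $Y$ includes the public coins. Computation is unrestricted. We consider two channels, each with a budget $\rho\ge1$.

**Gaussian secure sum.** A site holding data $z_i$ forms $\phi_{r,i}(z_i,Y_{<r})\in\mathbb R^L$, and round $r$ publishes

$$
Y_r=\sum_i\phi_{r,i}(z_i,Y_{<r})+G_r,\qquad G_r\sim\mathcal N(0,I_L). \tag{2}
$$

The $G_r$ are independent. For every site, data value, transcript and choice of coins, we require $\sum_r\|\phi_{r,i}\|_2^2\le\rho$. After rescaling, this is the usual idealization of clipping followed by secure aggregation with distributed noise [19]. The noise does not grow with $n$.

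**Local channel.** Each site publishes arbitrary messages from a countable alphabet. Changing one site's data changes the probability of any transcript by a factor of at most $e^\rho$. This is fully interactive local differential privacy.

Some such limit is needed to pose the question. With exact sums and unrestricted reports, every site could write its menu into separate coordinates. Protocols that use modular sums to evaluate nonlinear functions cryptographically [20] are outside both models.

### C. Round Complexity

Define

$$
\Lambda=\begin{cases}(\rho+\log n)\log(nL\rho)&\text{for the Gaussian channel},\\ \rho+\log n&\text{for the local channel}.\end{cases}
$$

**Theorem 1.** *Let $\varepsilon\le c$, and suppose that*

$$
n\ge C\varepsilon^{-3},\qquad T\ge C\varepsilon^{-3}\Lambda\log(1/\varepsilon),\qquad \log N\ge C\Lambda\log(1/\varepsilon).
$$

*There are a constant contract and a distribution of fleets on which every protocol with $R\le1/(100\varepsilon)$ is $\varepsilon$-optimal with probability at most $1/10$. This holds even if sites may execute convex combinations of their schedules.*

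**Theorem 2.** *Let $\varepsilon\le1/2$, $N\ge3$ and $n\ge(T\log N/\varepsilon)^C$. On either channel, there is a protocol with $\rho=1$, reports of $T+T^2$ entries, and*

$$
R=O\Big(\frac{\log N}{\varepsilon}\log\frac{\log N}{\varepsilon}\Big)
$$

*that is $\varepsilon$-optimal with probability at least $9/10$ on every fleet.*

For example, take $\rho=1$, $\log N=\log^4T$ and $\varepsilon=T^{-a}$ with $0<a<1/3$. Let $n$ and $L$ be sufficiently large polynomials in $T$. The optimal number of rounds is then $1/\varepsilon$ up to powers of $\log(1/\varepsilon)$.

The protocol in Theorem 1 may depend on the distribution of fleets. Training on any number of independent past days therefore does not evade the bound.

## III. Lower Bound on the Number of Aggregations

### A. Construction of the Fleet

We divide the horizon into $k$ blocks. Inflexible sites occupy a secret half of the first block. To avoid those periods, the next group of sites must occupy a secret half of the second block, and so on. Each round can uncover only one further block.

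Fix integers $k,D\ge2$ and $m\ge1$, and put

$$
\eta=\frac1{8k},\qquad \ell=m\lceil20\log_2k\rceil,\qquad B=256k^2\ell .
$$

We regard $\{\pm1\}^{2B}$ as a group under coordinatewise multiplication. The two halves of a word $u$ are $u'$ and $u''$, and $\chi_S(u)=\prod_{a\in S}u_a$.

**Lemma 1.** *There is a subgroup $\mathcal C\subset\{\pm1\}^{2B}$ of size $2^\ell\le k^{21m}$ such that:*

1. *every $u\in\mathcal C$ other than the identity satisfies $|\sum_a u'_a|\le\eta B$ and $|\sum_a u''_a|\le\eta B$;*
2. *every nonempty set in $\mathcal C^\perp=\{S:\chi_S\equiv1\text{ on }\mathcal C\}$ has at least $m$ elements.*

The proof is in Appendix A.

**Periods and secrets.** There are $T_0=2kBD$ periods, indexed by

$$
(j,a,p,s)\in[k]\times[B]\times[D]\times\{\pm1\}.
$$

Draw independent uniform maps $v_1,\dots,v_{k+1}:[B]\times[D]\to\{\pm1\}$, and set $v_0\equiv1$. A period is *marked* if $s=v_j(a,p)$.

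**Sites.** There are $n_0$ sites of each type $j=0,\dots,k$, so $n=(k+1)n_0$. Types are public. Given $v$, the sites are independent. A site of type $j$ draws $I=(I',I'')$ uniformly from $[D]^{2B}$. Its *true word* is

$$
w^\star=\Big((v_j(a,I'_a))_{a\in[B]},\ (v_{j+1}(a,I''_a))_{a\in[B]}\Big).
$$

Its private data are $z=(I,w)$, defined as follows.

- For $j=0$, we set $w=w^\star$, and this is the only admissible word.
- For $j\ge1$, we set $w=w^\star u$ with $u$ uniform in $\mathcal C$. The admissible words form the coset $w\mathcal C$, which contains $w^\star$.

Let $P_{j,v}$ be the law of $z$, and let $U$ be the uniform law on all pairs $(I,w)$.

**Schedules.** An admissible word $\omega$ has zero local cost. For every $a\in[B]$, it places a job of energy $1/(2B)$ in each of the periods

$$
(j,a,I'_a,-\omega'_a)\qquad\text{and}\qquad(j+1,a,I''_a,\omega''_a).
$$

Jobs in the nonexistent blocks $0$ and $k+1$ are omitted. The contract is $b_t=1/(2BD(k+1))$ in every period.

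For the word chosen by a site, define

$$
\kappa'=\frac1B\sum_a\omega'_a\,v_j(a,I'_a),\qquad
\kappa''=\frac1B\sum_a\omega''_a\,v_{j+1}(a,I''_a). \tag{3}
$$

For a convex combination of schedules, use the same combination of words. By Lemma 1, an admissible word has either $\kappa'=\kappa''=1$ or $|\kappa'|,|\kappa''|\le\eta$. Hence every choice satisfies

$$
\kappa'-\kappa''\le2\eta,\qquad \kappa'\ge-\eta. \tag{4}
$$

Let $\bar\kappa$ be the average of $\kappa'$ over the sites of type $k$.

**Lemma 2.** *With probability at least $1-16k\sqrt{D/n_0}$, we have $J^\star\le1/(32(k+1))$. Every dispatch with $\bar\kappa\le1/2$ has $J\ge1/(16(k+1))$.*

*Proof.* Suppose all sites use their true words. A marked period in block $j$ is then used only by type $j-1$, and an unmarked one only by type $j$. Its load per site is distributed as $\mathrm{Bin}(n_0,1/D)/(2Bn)$ and has mean $b_t$. The expected excess is at most half the standard deviation. Summing over periods gives

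$$
\mathbb E J^\star\le\frac{k}{2(k+1)}\sqrt{D/n_0}.
$$

Markov's inequality proves the first claim.

Now consider any dispatch. A site of type $j$ places energy $(1-\kappa')/4$ in marked periods of block $j$ and $(1+\kappa'')/4$ in marked periods of block $j+1$, whenever these blocks exist. The total is $1/2$ for type $0$. By (4), it is at least $1/2-\eta/2$ for types $1,\dots,k-1$. Its average for type $k$ is $(1-\bar\kappa)/4$.

The contract on the marked periods totals $k/(2(k+1))$. Therefore

$$
J\ge\frac1{k+1}\Big(\frac{1-\bar\kappa}{4}-\frac{k\eta}{2}\Big)
=\frac1{k+1}\Big(\frac{1-\bar\kappa}{4}-\frac1{16}\Big). \qquad\blacksquare
$$

### B. Hiding a Single Link

A site can identify its true word once $v_j$ is known. Before then, the mean of any report hardly depends on the secrets.

**Lemma 3.** *For $j\ge1$ and every fixed real function $f$,*

$$
\mathbb E_{v_j,v_{j+1}}\big(P_{j,v}[f]-U[f]\big)^2\le D^{-m}\,U[f^2].
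$$

*Proof.* The density of $P_{j,v}$ with respect to $U$ is $\sum_{S\in\mathcal C^\perp}\chi_S(w)\chi_S(w^\star)$. Let $\hat f_I(S)$ be the Fourier coefficients of $f(I,\cdot)$. Then

$$
P_{j,v}[f]-U[f]=\sum_{\emptyset\ne S\in\mathcal C^\perp}\mathbb E_I\big[\hat f_I(S)\chi_S(w^\star)\big].
$$

As a function of the secrets, $\chi_S(w^\star)$ is a character determined by $(S,I_S)$. Distinct pairs give distinct, and hence orthonormal, characters. The coefficient of this character is $D^{-|S|}\mathbb E[\hat f_I(S)\mid I_S]$. The second moment thus equals

$$
\sum_{\emptyset\ne S\in\mathcal C^\perp}D^{-|S|}\,\mathbb E_{I_S}\big(\mathbb E[\hat f_I(S)\mid I_S]\big)^2 .
$$

Now use $|S|\ge m$, Jensen's inequality and Parseval's identity. $\blacksquare$

### C. Analysis of the Private Channels

We say that the transcript *$\Delta$-hides* $v_k$ if the law of $(v_k,Y)$ is within total variation distance $\Delta$ of a law under which $v_k$ is uniform and independent of $Y$. The next two lemmas hold for any fixed assignment of types to sites.

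**Lemma 4.** *On the Gaussian channel with $R\le k-1$, for every integer $K\ge1$, the transcript $\Delta$-hides $v_k$ with*

$$
\Delta=2nR\Big[\big((LR+1)\rho\big)^K D^{-m/3}+e^{2\rho}2^{-K}\Big].
$$

*Proof.* It suffices to prove this with all coins of the protocol fixed. Let $\mathbb P$ be the true experiment. For $r\ge1$, let $\mathbb P_r$ be the experiment in which all sites of types $j\ge r$ draw their data from $U$. Under $\mathbb P_r$, the secrets $v_{>r}$ are independent of the transcript.

Let $\Delta_r$ be the total variation distance between the laws of $(v,Y_{\le r})$ under $\mathbb P$ and $\mathbb P_r$. Set $\Delta_0=0$. We bound $\Delta_r-\Delta_{r-1}$.

*Step 1: Low-order moments.* For a transcript $y$, let $\Phi_{i,y}(z)\in\mathbb R^{Lr}$ collect the first $r$ reports of site $i$. It depends on $y$ only through $y_{<r}$. Put $\delta=D^{-m/3}$ and $M=(LR+1)^K$.

Call $(v,y)$ *good* if

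$$
\big|(P_{j,v}-U)[\Phi_{i,y}^{\alpha}]\big|\le\delta \tag{5}
$$

for every site $i$ of type $j\ge r$ and every multi-index $\alpha$ with $|\alpha|\le K$. There are at most $M$ such monomials, and the square of each is at most $\rho^K$.

For $r\ge2$, the secrets $v_{\ge r}$ are independent of $Y_{<r}$ under $\mathbb P_{r-1}$. For $r=1$, the earlier transcript is empty. Lemma 3 and Markov's inequality give

$$
\mathbb P(\text{not good})\le\Delta_{r-1}+nM\rho^KD^{-m}\delta^{-2}
=\Delta_{r-1}+nM\rho^K\delta. \tag{6}
$$

*Step 2: Replacing one site.* Pass from $\mathbb P$ to $\mathbb P_r$ by changing the law of one site at a time. Consider the change at site $i$, of type $j\ge r$. Fix $v$ and the data of all other sites, and put

$$
\xi=y-\sum_{i'\ne i}\Phi_{i',y}(z_{i'}),\qquad
X=\langle\xi,\Phi_{i,y}(z)\rangle,\qquad V=\|\Phi_{i,y}(z)\|_2^2 .
$$

Let $\mathbb E^\circ$ refer to the run in which site $i$ sends only zeros. In that run, $\xi=(G_1,\dots,G_r)$ is standard Gaussian. The run in which site $i$ holds $z$ has likelihood ratio $e^{X-V/2}$ with respect to it. The $L^1$ change in the transcript density on the good set is therefore

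$$
\mathbb E^\circ\Big[\mathbf 1_{\rm good}\,\big|(P_{j,v}-U)[e^{X-V/2}]\big|\Big]. \tag{7}
$$

*Step 3: Expanding the likelihood ratio.* The generating function of the Hermite polynomials gives the pointwise identity

$$
e^{\zeta X-\zeta^2V/2}=\sum_{\nu\ge0}\zeta^\nu A_\nu,\qquad
A_\nu=\sum_{|\alpha|=\nu}\frac{\mathrm{He}_\alpha(\xi)}{\alpha!}\,\Phi_{i,y}(z)^\alpha .
$$

We have $\mathbb E^\circ|\mathrm{He}_\alpha(\xi)|\le\sqrt{\alpha!}$. By (5), the terms with $\nu\le K$ contribute at most $M\delta$ to (7).

For the other terms, fix $z$. Each report is determined before the noise of its round is drawn. Successive conditioning therefore gives $\mathbb E^\circ e^{sX-s^2V/2}=1$ for real $s$. For complex $\zeta=s+\mathrm i t$ with $|\zeta|=2$,

$$
\mathbb E^\circ\big|e^{\zeta X-\zeta^2V/2}\big|
=\mathbb E^\circ\big[e^{sX-s^2V/2}\,e^{t^2V/2}\big]\le e^{2\rho}.
$$

Cauchy's coefficient formula yields $\mathbb E^\circ|A_\nu|\le e^{2\rho}2^{-\nu}$. Integrating against both $P_{j,v}$ and $U$, the terms with $\nu>K$ contribute at most $2e^{2\rho}2^{-K}$ to (7).

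*Step 4: Summation.* Total variation is at most $\mathbb P(\text{not good})$ plus the $L^1$ distance on the good set. Average (7) over the fixed variables, sum over at most $n$ replacements, and use (6). This gives

$$
\Delta_r\le\Delta_{r-1}+n\big(M\rho^K\delta+M\delta+2e^{2\rho}2^{-K}\big).
$$

Sum over $r\le R$. Since $R\le k-1$, the secret $v_k$ is independent of $Y$ under $\mathbb P_R$. $\blacksquare$

**Lemma 5.** *On the local channel with $R\le k-1$, the transcript $\Delta$-hides $v_k$ with $\Delta=nRe^{\rho/2}D^{-m/2}$.*

The proof is in Appendix B.

### D. From Hidden Secrets to Dispatch Cost

The final decisions use private data as well as the transcript. We account for this with one additional round.

**Proposition 1.** *Let $R\le k-2$. Let $\Delta$ be the bound of Lemma 4 or 5 for $R+1$ rounds and budget $\rho+2$. Then*

$$
\mathbb P\Big(J<J^\star+\frac1{32(k+1)}\Big)\le\frac1{4k}+8D\Delta+16k\sqrt{D/n_0}. \tag{8}
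$$

*Proof.* Fix a site of type $k$ and indices $a,p$. Let $\beta=\omega'_a\mathbf 1\{I'_a=p\}\in[-1,1]$, where $\omega$ is its final choice. Append a round in which only this site reports. It draws a sign with mean $\beta$.

On the Gaussian channel it sends that sign, and we read the sign of the noisy output. On the local channel it sends the sign after flipping it with probability $1/4$. In both cases the budget grows by at most $2$. The extended transcript contains a sign $\sigma$ with conditional mean $\pi\beta$, for a constant $\pi\ge1/2$.

This transcript $\Delta$-hides $v_k$, so $|\mathbb E[\sigma v_k(a,p)]|\le2\Delta$. Hence $|\mathbb E[\beta v_k(a,p)]|\le4\Delta$. Summing over $p$, then averaging over $a$ and the sites, gives $|\mathbb E\bar\kappa|\le4D\Delta$.

By (4), $\bar\kappa+\eta\ge0$. Markov's inequality gives $\mathbb P(\bar\kappa>1/2)\le2\eta+8D\Delta$. Lemma 2 completes the proof. $\blacksquare$

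*Proof of Theorem 1.* Take $k=\lfloor1/(70\varepsilon)\rfloor$, $D=2$ and $n_0=\lfloor n/(k+1)\rfloor$. For small $\varepsilon$, we have $R\le k-2$ and $64(k+1)\varepsilon<1$.

Give leftover sites the zero schedule, and multiply the contract by $(k+1)n_0/n\ge1/2$. These sites hold no secret data, so Lemmas 4 and 5 are unaffected. The gap in (8) remains at least $1/(64(k+1))>\varepsilon$.

On the Gaussian channel, choose

$$
K=\lceil C_1(\rho+\log n)\rceil,\qquad m=\lceil C_2K\log(nL\rho)\rceil .
$$

On the local channel, choose $m=\lceil C_2(\rho+\log n)\rceil$. Since $R+1\le n$, large absolute constants $C_1,C_2$ give $\Delta\le10^{-3}$ with $m=O(\Lambda)$. The assumptions on $\varepsilon$ and $n$ then make (8) at most $1/10$.

Finally, $T_0=O(k^3m\log k)$ and $\log|\mathcal C|=O(m\log k)$. The construction thus fits within $T$ and $N$. Any remaining periods carry no load. $\blacksquare$

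On the local channel, much simpler sites suffice.

**Corollary 1.** *For each $a\ge1$ there are $c_a,C_a>0$ with the following property. On the local channel, let $\rho\le\log T$, $T\le n\le T^a$ and $T^{-c_a}\le\varepsilon\le c_a$. For a suitable contract, the round lower bound of Theorem 1 holds with menus of size at most $\varepsilon^{-C_a}$. Moreover, each site can be one on/off server, with a time-varying processing rate, that must clear an initial backlog exactly.*

*Proof.* Keep $k$ as above, and take $D=\lfloor\sqrt T\rfloor$ and $m=\lceil8a+8\rceil$. For small $c_a$, the bound (8) is at most $1/10$ and $T_0+|\mathcal C|\le T$.

Write the schedules of a site as on/off vectors $s\in\{0,1\}^{T_0}$. Give the server backlog $Q=2^{T_0+1}$ and processing rate $2^{t-1}$ in period $t\le T_0$. For each schedule $s$, use one additional period with rate $Q-\sum_t s_t2^{t-1}$. All other rates are $Q+1$.

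The first $T_0$ rates sum to less than $Q/2$, and every later rate exceeds $Q/2$. Clearing the backlog therefore uses exactly one later period. Uniqueness of binary expansions then forces the corresponding schedule $s$.

Set the contract to $1$ in the later periods. Rescale the job energies and the earlier contract by $2B/(2B+1)$. The gap still exceeds $\varepsilon$. $\blacksquare$

## IV. Matching Protocol and Federated Learning

### A. Dispatch From Aggregated Means and Covariances

Let $\mu=\varepsilon/(4\log N)$. At prices $\lambda\in[0,1]^T$, the *response law* of a site gives each menu entry a probability proportional to $e^{-(\gamma+\langle\lambda,x\rangle)/\mu}$.

**Algorithm 1.** Start from $\lambda=0$, and repeat steps 1–3 for $R=\lceil(16/\mu)\log(64/(\mu\varepsilon^2))\rceil$ rounds.

1. Each site reports the mean and covariance of $x$ under its response law.
2. The utility estimates their fleet averages by $\hat x$ and $\hat\Sigma$. It projects $\hat\Sigma$ onto the positive semidefinite cone.
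3. The utility replaces $\lambda$ by $\lambda+h$, where $h$ minimizes $\langle b-\hat x,h\rangle+h^\top\hat\Sigma h/\mu$ subject to $\|h\|_\infty\le\mu/4$ and $\lambda+h\in[0,1]^T$.

At the final prices, each site independently samples a schedule from its response law.

The utility solves one convex quadratic program per round. Appendix C proves that this algorithm satisfies Theorem 2.

### B. Round Complexity of Federated Training

Now let $n$ users hold independent samples $z$ from an unknown distribution. From the transcript, a server outputs $\theta$ in the Euclidean unit ball of $\mathbb R^d$. It *succeeds* if $\mathbb E f(\theta;z)$ is within $\varepsilon$ of its minimum over the ball.

**Theorem 3.** *Let $\varepsilon\le c$. Consider a protocol that succeeds with probability at least $1/2$ for every distribution over the stated losses.*

*(a) For convex $1$-Lipschitz losses on either channel, if $n\ge1/\varepsilon$ and $d\ge C\varepsilon^{-2}\Lambda\log(1/\varepsilon)$, then $R\ge\lfloor(5\varepsilon)^{-2/3}\rfloor$.*

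*(b) For hinge losses $(\langle x,\theta\rangle+\beta)_+$ with $\|x\|_2\le1$ and $|\beta|\le1$ on the local channel, if $d\ge1/\varepsilon$ and $1\le R\le\varepsilon^{-c}$, then*

$$
n\ge e^{-\rho/2}\,(1/\varepsilon)^{\,c\log(1/\varepsilon)/\log(R+1)} .
$$

In particular, for constant $\rho$, a hinge-loss protocol with $\mathrm{poly}(d,1/\varepsilon)$ users needs $\varepsilon^{-\Omega(1)}$ rounds when $d=\lceil1/\varepsilon\rceil$. The exponent depends on the degree of the polynomial. For $R=1$, the exponential bound of [9] is stronger than (b).

*Proof.* Give each user a uniform type in $\{0,\dots,k-1\}$ and data drawn as in Section III-A. Conditioning on the types makes Lemmas 4 and 5 applicable.

Use $kBD$ coordinates, and write $\sqrt{kBD}\,\theta=(\vartheta_1,\dots,\vartheta_k)$ on these coordinates. Define $\kappa'(\omega)$ and $\kappa''(\omega)$ by (3), with $\vartheta$ in place of $v$. Put $A=\sqrt{2kD}$.

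Type $0$ has loss $A^{-1}(1-\kappa''(w))_+$. For part (a), the other types have loss

$$
A^{-1}\max_{\omega\in w\mathcal C}\big(\kappa'(\omega)-\kappa''(\omega)-2\eta\big)_+ .
$$

For part (b), keep only the term $\omega=w$. Every linear piece has gradient norm at most $A^{-1}\sqrt{kBD}\sqrt{2/B}=1$. By (4), all losses vanish at the feasible point $\vartheta=(v_1,\dots,v_k)$.

Let $o_j=\langle v_j,\vartheta_j\rangle/(BD)$. In (a), the maximum always includes the true word; set $\pi=1$. In (b), $w$ is the true word with probability $\pi=1/|\mathcal C|$, independently of $I$. Jensen's inequality over $I$ gives

$$
\mathbb E f(\theta;z)\ge\frac{\pi}{kA}\Big[(1-o_1)_++\sum_{j=1}^{k-1}(o_j-o_{j+1}-2\eta)_+\Big]
\ge\frac{\pi}{kA}\Big(\frac34-o_k\Big).
$$

If $\theta$ is independent of $v_k$, then $\mathbb E o_k^2\le k/(BD)$. Thus, for $R\le k-1$,

$$
\mathbb P\Big(\mathbb E f(\theta;z)<\frac{\pi}{2kA}\Big)\le\mathbb P(o_k>1/4)\le\frac{16k}{BD}+\Delta\le0.1+\Delta. \tag{9}
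$$

For (a), take $D=2$ and $k=\lfloor(5\varepsilon)^{-2/3}\rfloor$, and choose $m$ as in the proof of Theorem 1. The threshold in (9) is $1/(4k^{3/2})>\varepsilon$. The dimension used is $O(\varepsilon^{-2}\Lambda\log(1/\varepsilon))$. Success therefore requires $R\ge k$.

For (b), take

$$
k=R+1,\qquad D=\lfloor\varepsilon^{-1/2}\rfloor,\qquad m=\Big\lfloor\frac{\log(1/\varepsilon)}{84\log k}\Big\rfloor .
$$

For small $c$, we have $m\ge1$, $|\mathcal C|\le\varepsilon^{-1/4}$ and $kBD\le1/\varepsilon$. The threshold in (9) again exceeds $\varepsilon$. Success forces $\Delta\ge0.4$, so Lemma 5 gives $n\ge0.4\,e^{-\rho/2}D^{m/2}/R$. This implies the stated bound for small $c$. $\blacksquare$

## V. Conclusions

For large fleets and long horizons, private dispatch to accuracy $\varepsilon$ takes $1/\varepsilon$ aggregation rounds, up to logarithmic factors. Means and covariances attain this rate, and no other reports of polynomial length improve on it by more than those factors. Private convex training also needs polynomially many rounds.

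These asymptotic bounds do not conflict with the five-site results of [1]. They show that a general guarantee for few private aggregations must use additional structure in the sites or their workloads. Whether the time-invariant queue and thermal equations of [1] provide enough structure remains open.

## Appendix

### A. Proof of Lemma 1

Let $\mathcal C$ be generated by $\ell$ independent uniform words. Every product of a nonempty set of generators is uniform. By Hoeffding's inequality, some such product violates the bounds in property 1 with probability at most

$$
4\cdot2^\ell e^{-\eta^2B/2}=4\cdot2^\ell e^{-2\ell}<1/2 .
$$

If none does, then no such product is the identity, so $|\mathcal C|=2^\ell$.

A fixed nonempty $S$ belongs to $\mathcal C^\perp$ with probability $2^{-\ell}$. Put $q=\ell/m\ge20$. Property 2 fails with probability at most

$$
(2eB/m)^m2^{-\ell}\le(1400\,k^2q\,2^{-q})^m\le(1400\,q\,2^{-0.9q})^m<1/2 .
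$$

Some choice therefore has both properties. Finally, $q\le21\log_2k$. $\blacksquare$

### B. Proof of Lemma 5

Fix the public coins. For a possible transcript prefix $y$, let $q_{i,y}(z)$ be the probability that site $i$, holding $z$, emits its part of $y$ when supplied with the other messages. Let $q_{i,y,s}(z)$ also include its next message $s$, so that $\sum_s q_{i,y,s}=q_{i,y}$.

The probability of $y$ is $\prod_i q_{i,y}(z_i)$. Given $(v,y)$, the next messages are therefore independent. A site of type $j$ sends $s$ with probability $P_{j,v}[q_{i,y,s}]/P_{j,v}[q_{i,y}]$.

Define an ideal process that, in round $r$, uses this formula with $U$ in place of $P_{j,v}$ for every $j\ge r$. By induction, $Y_{<r}$ is independent of $v_{\ge r}$ in this process.

For one such site, the real and ideal message laws differ in total variation by at most

$$
\frac1{U[q_{i,y}]}\sum_s\big|(P_{j,v}-U)[q_{i,y,s}]\big|. \tag{10}
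$$

Privacy implies $\max_z q_{i,y,s}\le e^\rho\,U[q_{i,y,s}]$. Hence $U[q_{i,y,s}^2]\le e^\rho\,U[q_{i,y,s}]^2$. By Lemma 3, the expectation of (10) in the ideal process is at most $e^{\rho/2}D^{-m/2}$.

Couple the two processes until their first disagreement, and sum over sites and rounds. In the ideal process, $v_k$ is independent of the whole transcript. $\blacksquare$

### C. Proof of Theorem 2

*Estimation.* Each report in Algorithm 1 has entries in $[-1,1]$ and squared norm at most $2$. On the Gaussian channel, scale it by $(2R)^{-1/2}$. On the local channel, round each entry to an unbiased sign and apply randomized response with budget $1/(RL)$, where $L=T+T^2$. Both implementations have $\rho=1$.

Put $\tau=\mu^2\varepsilon^2/2048$. Gaussian tail bounds or Hoeffding's inequality, applied conditionally in each round, show that all averaged entries are estimated within $\tau/T^2$ with probability at least $0.95$. Here we use $n\ge(T\log N/\varepsilon)^C$. Projection does not increase Frobenius error. On this event, the quadratic objective in step 3 has error at most $\tau$ throughout its feasible region.

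*Price convergence.* Define the convex function

$$
F(\lambda)=\langle b,\lambda\rangle+\frac\mu n\sum_i\log\sum_{(x,\gamma)\in\mathcal M_i}e^{-(\gamma+\langle\lambda,x\rangle)/\mu}.
$$

Its gradient is $g=b-\bar x$ and its Hessian is $H=\bar\Sigma/\mu$. Here $\bar x$ and $\bar\Sigma$ are the exact fleet averages.

A step with $\|h\|_\infty\le\mu/4$ changes each response probability by a factor between $e^{-1/2}$ and $e^{1/2}$. Since $\mathrm{Var}(Z)=\min_s\mathbb E(Z-s)^2$, the Hessian along the step lies between $H/2$ and $2H$. Hence

$$
\langle g,h\rangle+\tfrac14h^\top Hh\le F(\lambda+h)-F(\lambda)\le\langle g,h\rangle+h^\top Hh. \tag{11}
$$

Let $\lambda^\star$ minimize $F$ on $[0,1]^T$. Put $E=F(\lambda)-F(\lambda^\star)$ and $h^\circ=\mu(\lambda^\star-\lambda)/4$. At the feasible step $h^\circ/4$, the right side of (11) equals

$$
\tfrac14\big(\langle g,h^\circ\rangle+\tfrac14h^{\circ\top}Hh^\circ\big)
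\le\tfrac14\big(F(\lambda+h^\circ)-F(\lambda)\big)\le-\mu E/16 .
$$

The next gap is thus at most $(1-\mu/16)E+2\tau$. Initially $E\le1$, because $b\ge0$ and $\|x\|_1\le1$. After $R$ rounds,

$$
E\le e^{-\mu R/16}+32\tau/\mu\le\mu\varepsilon^2/32 .
$$

*Schedule recovery.* Let $\Gamma=\max_{\lambda'\in[0,1]^T}\langle g,\lambda-\lambda'\rangle$. At all prices, $h^\top\nabla^2F\,h\le\|h\|_\infty^2/\mu$. Moving a fraction $s=\mu\varepsilon/4$ toward the maximizer shows that $E\ge s\Gamma-s^2/(2\mu)$. Therefore $\Gamma\le\varepsilon/4$.

Under a response law, the mean of $\gamma+\langle\lambda,x\rangle$ exceeds its minimum by at most $\mu\log N$. Let $\bar\gamma$ be the average expected local cost. Weak duality gives

$$
\bar\gamma+\sum_t(\bar x_t-b_t)_+=\bar\gamma+\langle\lambda,\bar x-b\rangle+\Gamma
\le J^\star+\mu\log N+\Gamma\le J^\star+\varepsilon/2 .
$$

Independent sampling changes this objective by at most $(1+\sqrt T)/\sqrt n$ in expected absolute value. By Markov's inequality, the change exceeds $\varepsilon/2$ with probability at most $0.05$. $\blacksquare$
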